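# A Short Proof of the Wang–Krstić Theorem on Universal Formulas for Single-Input Safe Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single-input control-affine system with a control Lyapunov function (CLF) and a strict control barrier function (CBF), Wang and Krstić gave two closed-form feedback laws. They proved that, under a compatibility condition, both laws are continuous and satisfy the CLF and CBF inequalities away from the origin. We give a shorter proof of the full theorem, based on an identity valid for all signs of the input coefficients. One law saturates the endpoints of the feasible interval and then averages them, while the other averages and then saturates. No limits have to be matched across switching surfaces, and continuity does not require compatibility. The safety-prioritizing laws for incompatible pairs turn out to be minimum-norm filters of the same two laws, so their continuity away from the origin follows as well.

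## I. Introduction

A CLF and a CBF turn stability and safety into two affine inequalities in the input [1], [2]. For a scalar input, Wang and Krstić [3, Theorem 2] showed that two explicit laws, $k_{\rm l}$ and $k_{\rm m}$, solve both inequalities continuously away from the origin, provided the pair is compatible. This note simplifies the proof of that theorem.

*One Interval, One Saturation:* The laws are defined piecewise, according to the signs of the two input coefficients. We show that all pieces of each law come from a single expression. It is built from the endpoints of the feasible interval, which may be infinite, and from one saturation function. The endpoints are continuous as extended-real functions, and the saturation makes them finite.

*Universal Formulas:* The saturation levels come from the one-inequality formulas of Sontag [4] and of Freeman and Kokotović [1]. Selection under several inequalities has been studied for simultaneous stabilization by Wu [5], through convex minimization by Mestres, Cortés, and Sontag [6], and through weighted centroids by Ong et al. [7]. No result from [5]–[7] is used here.

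*Relation to Control-Sharing Results:* It is standard to test feasibility by comparing the largest lower bound on the input with the smallest upper bound. See Xu [8], and Mousavi et al. [9], who allow infinite bounds and saturate a nominal input to the feasible interval. Here the endpoints themselves are saturated.

*Contributions:* For a single-input system with a CLF and a strict CBF, the note provides:

(i) A self-contained proof of [3, Theorem 2], for both laws, both underlying formulas, and every weight function allowed there. The argument also applies to any finite number of strict CBFs.

(ii) A short proof that the safety-prioritizing laws of [3, Theorem 3] are continuous away from the origin.

(iii) Proofs of the remaining parts of [3, Theorem 3], for an origin inside the safe set and with zero input there. Local asymptotic stability holds under the small control property. For invariance of the interior we add a locally Lipschitz barrier rate. For continuity at the origin, where the barrier's input coefficient is assumed to vanish, we require the small control property to include the decay rate. Examples show that neither addition can simply be dropped.

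*Comparison with Prior Work:* The only earlier proof we know is that of [3, Appendix A]. It checks feasibility in four sign cases. It then computes the limits of each law on the switching surfaces and at their intersection. We keep two of its observations: a bound on the input escapes to infinity as its coefficient vanishes, and, for opposite signs, $k_{\rm l}$ is feasible by convexity. The new ingredient is identity (13). Signs are inspected once, to read off this identity, after which one estimate gives feasibility and one limit gives continuity.

*Organization:* Section II fixes the setting, Section III states the results, Section IV gives the examples, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries and Problem Statement

*Notation:* We write $X:=\mathbb R^n\setminus\{0\}$ and give $[-\infty,+\infty]$ its usual topology, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Class $\mathcal K$ functions are continuous and strictly increasing on $[0,\infty)$ and vanish at zero. Class $\mathcal K^e_\infty$ functions are increasing homeomorphisms of $\mathbb R$ fixing zero. Their continuity is customary and is used implicitly in [3].

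The system is

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\tag{1}$$

with $f,g$ smooth and $f(0)=0$. Given $C^1$ functions $V,h$ and rates $\alpha\in\mathcal K$, $\alpha_h\in\mathcal K^e_\infty$, define the continuous functions

$$\begin{aligned}a_0&:=L_fV+\alpha(|x|),& b_0&:=L_gV,\\ a_1&:=-L_fh-\alpha_h(h),& b_1&:=-L_gh.\end{aligned}\tag{2}$$

Put $b:=(b_0,b_1)$. The safe set is $\mathcal C:=\{h\ge0\}$.

**Definition 1 (CLF).** $V$ is a CLF if it is positive definite and proper, and $a_0<0$ at every zero of $b_0$ in $X$.

**Definition 2 (SCP).** $V$ has the small control property if, for every $\varepsilon>0$, the inequality $L_fV+b_0u<0$ has a solution with $|u|\le\varepsilon$ at all sufficiently small $x\ne0$. We say *SCP with rate* when this holds with $a_0$ in place of $L_fV$.

**Definition 3 (CBF).** $h$ is a (strict) CBF if $a_1<0$ at every zero of $b_1$.

For a CLF and a CBF, we therefore have on $X$

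$$b_r=0\implies a_r<0,\qquad r=0,1.\tag{3}$$

The inequalities to be enforced are

$$F_r(u):=a_r+b_ru<0,\qquad r=0,1.\tag{4}$$

They are imposed on $X$ only, since $F_0\equiv0$ at the origin.

Let $\phi_r:=0$ where $b_r=0$. Elsewhere let $\phi_r$ be the Sontag-type or the Freeman-type formula,

$$\phi_r^{\rm S}=-\frac{a_r+\sqrt{a_r^2+b_r^4}}{b_r},\qquad \phi_r^{\rm F}=-\frac{\max\{a_r+b_r^2,0\}}{b_r}.\tag{5}$$

We need three classical properties on $X$:

$$\phi_r\text{ is a nonpositive multiple of }b_r,\qquad F_r(\phi_r)<0,\qquad \phi_r\text{ is continuous}.\tag{6}$$

The first is visible in (5). For the second, $F_r(\phi_r)$ equals $-\sqrt{a_r^2+b_r^4}$ or $\min\{a_r,-b_r^2\}$, and both are negative by (3). For the third, (3) gives $a_r+b_r^2<0$ near any zero of $b_r$. There $\phi_r^{\rm F}=0$ and $\phi_r^{\rm S}=b_r^3/\big(a_r-\sqrt{a_r^2+b_r^4}\big)$.

*Problem Statement:* Show that the laws of [3], recalled below, are continuous on $X$ and satisfy (4) wherever (4) is solvable.

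## III. Main Results

### A. The Compatibility Condition as an Interval

Define

$$u_-:=\max\Big\{-\frac{a_r}{b_r}:b_r<0\Big\},\qquad u_+:=\min\Big\{-\frac{a_r}{b_r}:b_r>0\Big\}.\tag{7}$$

By (3), an input $u$ solves (4) at $x\in X$ exactly when $u_-<u<u_+$.

Both endpoints are finite only if $b_0b_1<0$. In that case let $i,j$ be the indices with $b_j<0<b_i$. Solvability of (4), that is, $u_-<u_+$, is then the compatibility condition of [3]:

$$b_0b_1<0\implies-\frac{a_j}{b_j}<-\frac{a_i}{b_i}.\tag{8}$$

In particular, (8) is necessary, as stated in [3, Theorem 1].

### B. The Universal Formulas as Saturated Averages

Let $\lambda:\mathbb R\to(0,1)$ be continuous, with limits $\lambda(-\infty):=0$ and $\lambda(+\infty):=1$. This includes the smooth nondecreasing weights of [3]. The two laws are defined there by

$$k_{\rm l}=k_{\rm m}=\begin{cases}\min\{\phi_0,\phi_1\},& b_0,b_1\ge0,\ b\ne0,\\ \max\{\phi_0,\phi_1\},& b_0,b_1\le0,\ b\ne0,\\ 0,& b=0,\end{cases}\tag{9}$$

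and, when $b_0b_1<0$, with $\Delta=-a_0/b_0-a_1/b_1$, by

$$k_{\rm l}=(1-\lambda(\Delta))\max\Big\{\phi_i,-\frac{a_j}{b_j}\Big\}+\lambda(\Delta)\min\Big\{\phi_j,-\frac{a_i}{b_i}\Big\},\tag{10}$$

$$k_{\rm m}=\min\big\{\phi_j,\max\{\phi_i,\Delta/2\}\big\}.\tag{11}$$

We extend $\Delta$ by setting $\Delta:=u_-+u_+\in[-\infty,+\infty]$ whenever $b\ne0$. The sum is defined because at least one term is finite. Where $b=0$, put $\Delta:=0$. Finally, introduce the state-dependent saturation

$$\begin{gathered}\sigma(s):=\min\{\phi_+,\max\{\phi_-,s\}\},\qquad s\in[-\infty,+\infty],\\ \phi_-:=\min\{0,\phi_0,\phi_1\},\qquad\phi_+:=\max\{0,\phi_0,\phi_1\}.\end{gathered}\tag{12}$$

**Theorem 1.** *Let $V$ be a CLF and $h$ a CBF for (1). Then, on $X$,*

$$\boxed{\,k_{\rm l}=(1-\lambda(\Delta))\,\sigma(u_-)+\lambda(\Delta)\,\sigma(u_+),\qquad k_{\rm m}=\sigma(\Delta/2).\,}\tag{13}$$

*Both laws are continuous on $X$, and both satisfy (4) at every $x\in X$ where (8) holds.*

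*Proof.* See Appendix A. ∎

When (8) holds everywhere, this gives all of [3, Theorem 2], including its existence assertion.

**Remark 1.** Any $\phi_r$ satisfying (6) may be used. For a local CLF on $\mathcal D$, replace $X$ by $\mathcal D\setminus\{0\}$. For the variant $k_{{\rm m},\eta}$ of [3, Remark 3], replace $\Delta/2$ by $\eta u_-+(1-\eta)u_+$ where $b\neq0$, with $0<\eta<1$. The proof is the same in each case.

**Remark 2.** Consider finitely many inequalities with continuous coefficients satisfying (3). Let $r$ range over all of them in $b$, (7), and (12), and take (13) as the definition of the laws. Inequality (16) and parts 2) and 3) of Appendix A apply verbatim. The laws are therefore continuous on $X$ and solve all the inequalities wherever a common solution exists.

### C. Incompatible Pairs and Safety Filtering

Let $k$ be either law. Its safety-prioritizing version in [3] is given on $X$ by

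$$k^*:=\begin{cases}k,&\text{where (8) holds},\\ -a_1/b_1,&\text{where (8) fails}.\end{cases}\tag{14}$$

We set $k^*(0):=0$, so that the origin is an equilibrium. Formula (9) would give $\phi_1(0)$, which can be nonzero if $b_1(0)\ne0$. Closed-loop solutions are taken to be locally absolutely continuous and need not be unique.

**Theorem 2.** *Let $V$ be a CLF and $h$ a CBF for (1). In (ii)–(iv), assume also that $0\in\operatorname{Int}(\mathcal C)$.*

*(i) The law $k^*$ is continuous on $X$, where*

$$k^*=k-\frac{\max\{F_1(k),0\}}{b_1},\tag{15}$$

*the quotient being read as zero if $b_1=0$.*

*(ii) If $\alpha_h$ is locally Lipschitz, then $\operatorname{Int}(\mathcal C)$ is forward invariant under $k^*$.*

*(iii) If $V$ has the SCP, then the origin is locally asymptotically stable under $k^*$.*

*(iv) If $V$ has the SCP with rate and $b_1(0)=0$, then $k^*$ is continuous at the origin.*

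*Proof.* See Appendix B. ∎

The right side of (15) is the familiar minimum-norm safety filter [1], [2], [10], with $k$ as nominal input.

## IV. Examples

The Lipschitz hypothesis in (ii) and the rate in (iv) do not appear in [3, Theorem 3]. The following examples show why we include them. Neither affects Theorem 1.

**Example 1.** Take $\dot x_1=-x_1$, $\dot x_2=u$, and

$$V=\tfrac12|x|^2,\quad \alpha(s)=\tfrac12s^2,\quad h=x_2-2+3(x_1-1)^2,\quad \alpha_h(s)=s^{1/3}.$$

The input $u=-x_2$ shows that $V$ is a CLF with the SCP. Since $b_1=-1$, the function $h$ is a CBF, and $h(0)=1$.

At the boundary point $(1,2)$ we have $u_+=-3/4<0=u_-$. On a small ball around this point, (8) fails, the closed-loop velocity is bounded, and $\dot h=-h^{1/3}$. For small $\delta>0$, a solution from $(1,2+\delta)$ reaches $h=0$ at time $\frac32\delta^{2/3}$, before it can leave the ball. Thus $\operatorname{Int}(\mathcal C)$ is not invariant.

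**Example 2.** Take $\dot x=u$, $V=x^2/2$, $h=1-x^2$, and $\alpha(s)=\alpha_h(s)=s$. Then $V$ is a CLF with the SCP, $h$ is a CBF, $b_0=x$, and $b_1=2x$. Condition (8) holds everywhere, so $|x|+xk^*<0$ on $X$. This forces $|k^*|>1$ on $X$, and $k^*$ is discontinuous at the origin although $b_1(0)=0$.

## V. Conclusion

The two Wang–Krstić laws average and saturate the endpoints of the feasible interval, in opposite orders. Away from the origin, their continuity is inherited from the endpoints, and compatibility is needed only to make the interval nonempty.

## Appendix A: Proof of Theorem 1

Each $\phi_r$ satisfies its own inequality and lies in $[\phi_-,\phi_+]$. Hence, whether or not (8) holds,

$$u_-<\phi_+,\qquad \phi_-<u_+.\tag{16}$$

*1) The Identity:* If $b_0b_1<0$, then $(u_-,u_+)=(-a_j/b_j,\,-a_i/b_i)$ and $(\phi_-,\phi_+)=(\phi_i,\phi_j)$. By (16), $\sigma(u_-)=\max\{\phi_-,u_-\}$ and $\sigma(u_+)=\min\{\phi_+,u_+\}$, so (13) is (10)–(11).

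In the first line of (9), $u_-=\Delta=-\infty$, so both expressions in (13) equal $\sigma(-\infty)=\min\{\phi_0,\phi_1\}$. The second line is symmetric. In the third, $\sigma\equiv0$.

*2) Feasibility:* Suppose $u_-<u_+$. To show that both laws exceed $u_-$, we may assume that $u_-$ is finite. Then $\Delta/2>u_-$ and $\lambda(\Delta)>0$. Since $\sigma(s)\ge\min\{\phi_+,s\}$, (16) gives

$$\sigma(u_-)\ge u_-,\qquad \sigma(s)>u_-\quad\text{for all }s>u_-.$$

Taking $s=u_+$ and $s=\Delta/2$ in (13) yields $k_{\rm l},k_{\rm m}>u_-$. Symmetrically, $\sigma(s)\le\max\{\phi_-,s\}$ yields $k_{\rm l},k_{\rm m}<u_+$. So (4) holds.

*3) Continuity:* The function equal to $-a_r/b_r$ on $\{b_r>0\}$ and to $+\infty$ elsewhere is continuous from $X$ to $[-\infty,+\infty]$, because $-a_r>0$ at the zeros of $b_r$. The minimum of these functions over $r$ is $u_+$. Hence $u_+$ is continuous, and likewise $u_-$.

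On the open set $\{b\ne0\}$, the expressions in (13) are therefore compositions of continuous maps. At a point where $b=0$, both laws are squeezed between the continuous functions $\phi_-$ and $\phi_+$, which vanish there. ∎

## Appendix B: Proof of Theorem 2

*1) The Filter Identity and Continuity:* Where (8) holds, $F_1(k)<0$, so both sides of (15) equal $k$. Where it fails, (16) gives

$$\phi_-<u_+\le u_-<\phi_+.\tag{17}$$

Then $\sigma$ is the identity on $[u_+,u_-]$, and (13) places $k$ in this interval. Every point of the interval violates both inequalities (4). Thus $F_1(k)\ge0$, and the right side of (15) equals $-a_1/b_1$.

By Theorem 1, $k$ is continuous on $X$. Near a zero of $b_1$ we have $F_1(k)<0$ by (3), so the quotient in (15) vanishes there. Hence $k^*$ is continuous on $X$.

*2) Safety:* If $h$ and $\nabla h$ vanished at the same point, then $a_1=b_1=0$ there, contrary to Definition 3. Therefore $\operatorname{Int}(\mathcal C)=\{h>0\}$, and $a_1(0)=-\alpha_h(h(0))<0$. Together with (15), this gives $F_1(k^*)\le0$ on $\mathbb R^n$. So $\dot h\ge-\alpha_h(h)$ almost everywhere along any solution.

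Suppose a solution starting in $\{h>0\}$ first reaches $h=0$ at time $T$. On $[0,T]$, the Lipschitz hypothesis gives $\alpha_h(h)\le Mh$ for some $M$. Then $h(x(T))\ge e^{-MT}h(x(0))>0$, a contradiction.

*3) Stability:* Since $a_1(0)<0$, there is $\varepsilon>0$ such that $F_1(v)<0$ whenever $|x|,|v|\le\varepsilon$. For small $x\ne0$, the SCP supplies such a $v$ with $L_fV+b_0v<0$.

Let $W:=L_fV+b_0k^*$. If (8) holds at $x$, then $W<0$ by Theorem 1. If it fails, then $b_1(k^*-v)=-F_1(v)>0$. As $b_0b_1<0$, we get $b_0k^*<b_0v$, and again $W<0$.

Thus $\dot V=W$ is continuous and negative on a punctured neighborhood of the origin, and $W(0)=0$. Solutions exist on $X$ by Peano's theorem and continue by zero if they reach the origin. For small $c$, the compact set $\{V\le c\}$ is invariant, and $W$ has a negative maximum on each shell $\{c'\le V\le c\}$ with $0<c'<c$. So $V\to0$ along every solution in that set.

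*4) Continuity at the Origin:* By (13) and (17), $\phi_-\le k^*\le\phi_+$ on $X$. It suffices to show that $\phi_0,\phi_1\to0$ as $x\to0$.

Since (3) holds for $r=1$ at the origin too, $\phi_1$ is continuous there, and $b_1(0)=0$ gives $\phi_1(0)=0$. Given $\varepsilon>0$, the SCP with rate gives $a_0<\varepsilon|b_0|$ for small $x\ne0$. Then (5) yields $|\phi_0|\le2\varepsilon+|b_0|$. Finally, $b_0\to0$ because $\nabla V(0)=0$. ∎
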